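# THE LIMITS OF LOCAL GREEDY HEURISTICS FOR STOCHASTIC MATCHINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted stochastic matching in the probe-and-commit model with patience constraints, when all edge probabilities are at least $p$. Mukherjee and Subramanian showed that probing by expected weight has approximation ratio at most $2/p^2$. We ask how much any other scoring rule can improve on this. The score of an edge may be an arbitrary function of $p$ and of the isomorphism type of its radius-$r$ neighbourhood in the input, including weights, probabilities and patience values.

For every $r$, the best ratio of a deterministic rule lies between $1/\sqrt p$ and $1/\sqrt p+4$. For randomized rules that fix their order before probing, it is $\Theta(\log(1/p)/\log\log(1/p))$ as $p\to0$, with constants independent of $r$. Both upper bounds are attained with $r=0$.

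We also prove a conjecture of Mukherjee and Subramanian on their vertex-wise heuristic $GRD_k$. On unweighted instances, with arbitrary tie-breaking, its worst-case ratio is exactly $k+1$.

*Key words and phrases.* stochastic matching, greedy algorithms, local algorithms, lower bounds.

## 1. Introduction

A greedy heuristic gives each option a score and takes the options in order of score. A bad example for one score leaves open whether a better score exists. In this paper we settle this question for stochastic matching, over all scores computed from a bounded neighbourhood in the input.

An instance is a graph $G=(V,E)$ with a weight $w_e>0$ and a probability $p_e>0$ on each edge, and an integer patience $t_u\ge1$ at each vertex. Each edge is present independently with its probability. A strategy probes edges one at a time, and a probed edge that is present must join the matching. At most $t_u$ probes may involve $u$. We write $OPT$ for the expected weight obtained by an optimal adaptive strategy, and $ALG$ for that of the algorithm under study. The *ratio* of an algorithm on a class of instances is the supremum of $OPT/ALG$. Let $\mathcal I_p$ be the class of instances with $\min_e p_e\ge p$.

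Mukherjee and Subramanian [11] studied the heuristic **GRD-EW**, whose score is $w_ep_e$. They bounded its ratio on $\mathcal I_p$ by $2/p^2$ and gave examples with ratio nearly $2/p$. We consider all *rules of radius $r$*, defined in Section 2.2. Such a rule scores an edge after inspecting the input to distance $r$, without vertex names. A *fixed-order* rule computes its scores once. A *re-scoring* rule may also react to the probes made at the two ends of the edge. In Section 3 we determine the best deterministic ratio to within an additive constant.

**Theorem 1.** *Let $0<p<1$ and $r\ge0$. Every deterministic rule of radius $r$, fixed-order or re-scoring, has ratio at least $1/\sqrt p$ on $\mathcal I_p$. There is a fixed-order rule of radius $0$, depending on $p$, with ratio at most $1/\sqrt p+4$.*

In Section 4 we show that randomization helps exponentially, but does not give a constant ratio.

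**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently small $p$ and all $r\ge0$, where $L=\ln(1/p)$. Every randomized fixed-order rule of radius $r$ has ratio at least $cL/\ln L$ on $\mathcal I_p$. Some randomized fixed-order rule of radius $0$, depending on $p$, has ratio at most $CL/\ln L$.*

The lower bounds use bipartite graphs, and the upper bounds hold for all graphs.

The paper [11] also introduced the heuristic $GRD_k$, which repeatedly selects a vertex and probes up to $k$ of its edges. The case $k=\infty$ is called **GRD-VW**. For unweighted instances, [11] proved a lower bound of order $k^{1-\epsilon}$ for growing $k$, and conjectured that the ratio is finite for every fixed $k$. Section 5 gives the exact value.

**Theorem 3.** *Let $0<p<1$ and $k\in\{1,2,\dots,\infty\}$. With worst-case tie-breaking, the ratio of $GRD_k$ on the unweighted instances of $\mathcal I_p$ is exactly*
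$$1+\frac{1-(1-p)^k}{p}.$$
*Hence, for finite $k$, its ratio on all unweighted instances is exactly $k+1$.*

### 1.1. Motivation.

The model comes from kidney exchange and online dating [6]. In such settings a point system is attractive, because it can be published and applied to each pair separately. Algorithms that solve a global linear program achieve constant ratios. Theorems 1 and 2 measure what is lost by using a point system instead.

### 1.2. Related Work.

Chen et al. [6] introduced the problem and observed that simple greedy rules fail on weighted instances. Adamczyk [1] proved that the unweighted greedy algorithm, which is $GRD_1$, is a 2-approximation. Section 5 extends his simulation argument. Bansal et al. [3] obtained the first constant ratios for weighted instances, and we use their linear constraints and style of charging. Pollner et al. [12] guarantee a $0.395$ fraction of the optimum on general graphs; see [7] for more recent work. For a pricing variant, [12] also gives bad examples for ordering by weight and by expected weight. These negative results, like those of [11], concern particular heuristics.

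Lower bounds for whole classes of greedy algorithms go back to the priority model of Borodin, Nielsen and Rackoff [5]. Besser and Poloczek [4] proved constant lower bounds of this kind for ordinary matching.

We borrow three further ideas. Hiding a graph behind a few vertices of high degree is due to Kuhn, Moscibroda and Wattenhofer [10], and our padding and lifting steps adapt those of Kapralov et al. [9]. Lemma 6 is an analogue of the correlation bound of Backhausz, Szegedy and Virág [2] for regular trees. The comparison with a run from which one vertex is absent follows the analysis of Ranking in [8].

## 2. Preliminaries

### 2.1. Convention: open and closed vertices.

A vertex is *closed* once it is matched or has used all its patience, and is *open* until then. An edge is *available* if it is unprobed and both its ends are open. We write $x_e=w_ep_e$.

### 2.2. Modeling greedy heuristics by local rules.

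The *$r$-view* of a vertex or an edge is the part of the input induced by the vertices within distance $r$ of it. The view is rooted at that vertex or edge, includes all weights, probabilities and patience values, and is taken up to isomorphism. Thus the $0$-view of $e=uv$ consists of $w_e,p_e,t_u,t_v$.

A *fixed-order rule of radius $r$* gives each edge a real score $\pi_e$ that is a function of its $r$-view. It scans the edges by decreasing score and probes those that are available. Ties follow the order in which the input lists the edges. The function may depend on $p$ and need not be computable.

In a *randomized* fixed-order rule, all vertices and edges receive independent uniform random labels. The score is a measurable function of the labelled view and of a random seed shared by all edges.

In a deterministic *re-scoring* rule, the score is a function of the $r$-view and of the record of earlier probes at the two ends of the edge. For example, it may use their remaining patience. The rule always probes an available edge of highest current score.

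### 2.3. Bounding the optimum by charging.

Let $y_e$ be the probability that a fixed optimal strategy probes $e$. Counting probes and successes at each vertex gives, as in [3],
$$OPT=\sum_e y_ex_e,\qquad \sum_{e\ni u}y_e\le t_u,\qquad \sum_{e\ni u}y_ep_e\le1. \tag{1}$$

Consider a scan with fixed scores $\pi_e\ge0$. Let $P_u$ be the set of edges it probes at $u$, and let $g_u=\sum_{e\in P_u}x_e$. Then $\sum_u\mathbb Eg_u=2\,ALG$. Let $\lambda_u$ be the score of the edge whose probe closes $u$, with $\lambda_u=0$ if $u$ stays open.

**Lemma 1.** *Let $F$ be the set of edges with positive score. Then*
$$\mathbb E\lambda_u\le\mathbb E\sum_{e\in P_u}\pi_e\left(p_e+\frac1{t_u}\right), \tag{2}$$
$$\sum_{e\in F}y_ex_e\le ALG+\sum_u\mathbb E\lambda_u\sum_{e\in F,\ e\ni u}\frac{y_ex_e}{\pi_e}. \tag{3}$$

**Proof.** A closed vertex $u$ has had a successful probe of score $\lambda_u$, or $t_u$ probes of score at least $\lambda_u$. This gives (2). If $e=uv\in F$ is not probed, one of its ends was closed before its turn. Hence $1\le\mathbf 1[e\text{ probed}]+(\lambda_u+\lambda_v)/\pi_e$. Multiply by $y_ex_e$, sum, and use $y_e\le1$ to get (3). ∎

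## 3. Deterministic rules for the weighted version

We first show how to hide a small tree from a rule of any radius. Fix an integer $T\ge2$ and $m$ distinct pairs (weight, probability), called *types*, with probabilities at least $p$. A *typed graph* is a bipartite instance whose edges have these types. The vertices on one side are *short* and have patience $1$. Those on the other side are *long* and have patience $T$. The next two lemmas are proved at the end of the section.

**Lemma 2.** *Fix integers $R\ge0$, $\Delta\ge T$ and a real $\epsilon>0$. To every typed tree $H$ with at most $\Delta$ edges of each type at each vertex, one can assign a typed graph $G(H)$ with the following properties.*

1. *Some induced subgraph, the core, is a disjoint union of $N\ge1$ copies of $H$. There are at most $\epsilon N|V(H)|$ other vertices, called hubs.*
2. *The $R$-view of a core vertex is a tree that depends only on its patience. The $R$-view of a core edge is a tree that depends only on its type. Neither depends on $H$.*
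3. *All degrees are at least $T$.*

By the last property, our instances obey the convention of [11] that patience is at most degree.

The *isolated run* on a copy of $H$ is the run in which the rule uses the views from $G(H)$ but may probe only edges of that copy.

**Lemma 3.** *Fix $R$, $\Delta$, a rule, and a finite family of trees as in Lemma 2. Suppose that for every $\epsilon>0$ there are a tree $H$ in the family and a listing of the edges of $G(H)$ such that every isolated run has expected weight at most $OPT(H)/\rho$. Then the rule has ratio at least $\rho$ on $\mathcal I_p$.*

**Proof of Theorem 1.** Put $W=1/\sqrt p$.

*Lower bound.* Use the types $A=(1,1)$ and $B=(W,p)$, with $R=r$ and $\Delta=T$. By Lemma 2, the core edges of these types have initial scores $\pi_A$ and $\pi_B$ that do not depend on $H$.

If $\pi_A\ge\pi_B$, let $H$ be a star with a long centre, one $A$-edge and $T$ edges of type $B$. List the $A$-edges first. The isolated run probes the $A$-edge and ends with weight $1$, while $OPT(H)\ge W(1-(1-p)^T)$.

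If $\pi_B>\pi_A$, let $H$ be a path with a short middle vertex, one $A$-edge and one $B$-edge. The isolated run probes the $B$-edge and ends with expected weight $Wp=1/W$, while $OPT(H)\ge1$.

Lemma 3 gives ratio at least $W(1-(1-p)^T)$. Now let $T\to\infty$.

*Upper bound.* Define $c_u=\min(t_u,W)$ and $\psi_u(e)=c_u(p_e+1/t_u)$. Give $e=uv$ the score
$$\pi_e=\frac{w_ep_e}{\psi_u(e)+\psi_v(e)}.$$
Multiplying (2) by $c_u$ and summing gives $\sum_uc_u\mathbb E\lambda_u\le ALG$.

Fix $u$. By (1), $\sum_{e\ni u}y_e\psi_u(e)\le2c_u$ and $\sum_{e\ni u}y_e\le\min(t_u,W^2)$. Since $\psi_v(e)\le Wp_e+1$,
$$\sum_{e=uv}y_e\psi_v(e)\le W+\min(t_u,W^2)\le(W+1)c_u .$$
The inner sum in (3) is therefore at most $(W+3)c_u$, and $OPT\le(W+4)ALG$. ∎

### 3.1. Proof of Lemma 2.

For vertices of possibly different typed graphs, write $u\sim_0v$ if they have equal patience. Write $u\sim_{k+1}v$ if, in addition, there is a type-preserving bijection between their edges under which the other ends are related by $\sim_k$. These are equivalence relations, and each refines the previous one.

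*Padding.* Suppose a graph has at most $D$ edges of each type at each vertex, and let $M\ge D$. Take $M$ disjoint copies of it. If a vertex $v$ has $d$ edges of type $l$, add $D-d$ new vertices on the side opposite to $v$. Join each of them to all $M$ copies of $v$ by edges of type $l$. Do this for every $v$ and $l$. The result has at most $M$ edges of each type at each vertex. The number of vertices grows by a factor of at most $M(1+mD/M)$.

Suppose two graphs are padded with the same $D$ and $M$. We claim that $u\sim_kv$ implies $\hat u\sim_{k+1}\hat v$ for all copies $\hat u,\hat v$ of $u,v$. For $k=0$, both copies have exactly $D$ edges of each type.

For $k\ge1$, pair the old edges by the given bijection. By induction, their other ends are related by $\sim_k$ after padding. The two copies also receive equally many new edges of each type $l$. The far end of such an edge has $M$ edges of type $l$, all going to copies of $u$ or all going to copies of $v$. These copies are related by $\sim_k$, by induction, and hence so are the far ends. This proves the claim.

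Pad $H$ a total of $R+1$ times, using $(D,M)=(\Delta_s,\Delta_{s+1})$ for $s=0,\dots,R$. Here $\Delta=\Delta_0\le\Delta_1\le\cdots$ are chosen, independently of $H$, so that $\prod_s(1+m\Delta_s/\Delta_{s+1})\le1+\epsilon$. Properties 1 and 3 now hold. Core vertices of equal patience are related by $\sim_R$, even for different trees $H$.

*Lifting.* Replace the resulting graph $(V,E)$ by the graph on $V\times\mathbb F_2^E$ in which each edge $e=uv$ gives the edges $\{(u,z),(v,z+\mathbf 1_e)\}$. Types and patience values are inherited. Each vertex is related to its projection by every $\sim_k$. A tree lifts to disjoint copies of itself, so properties 1 and 3 persist.

A cycle in the lift projects to a closed non-backtracking walk that uses every edge an even number of times. So the girth at least doubles. Repeat until the girth exceeds $2R+2$, and call the result $G(H)$.

All $R$-views are now trees. We build an isomorphism between two of them outwards from the roots, pairing vertices at depth $d$ that are related by $\sim_{R-d}$. At each step the edge bijection can be chosen to respect the edge already paired, since its two far ends lie in the same equivalence class. This gives property 2. ∎

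### 3.2. Proof of Lemma 3.

Let $h=|V(H)|$. Fix the random choices of the rule and the set of present edges. Each hub takes part in at most $T$ probes, so at most $\epsilon NhT$ copies are touched by a probe at a hub. In every other copy the actual run agrees with the isolated run. A touched copy contains at most $h$ matching edges, and a hub lies in at most one. Therefore
$$ALG\le N\left(\frac{OPT(H)}\rho+\epsilon h(Th+1)\max_e w_e\right).$$
Also $OPT(G(H))\ge N\cdot OPT(H)$. Since the family is finite, letting $\epsilon\to0$ proves the lemma. ∎

## 4. Randomized greedy variants

Theorem 2 follows from the next two lemmas, with $m=\lfloor L/(2\ln L)\rfloor$ in the first.

**Lemma 4.** *Let $m\ge2$ be an integer with $m^{2m}\le1/p$. Every randomized fixed-order rule of any radius $r$ has ratio at least $m/7$ on $\mathcal I_p$.*

**Lemma 5.** *If $L\ge3$, some randomized fixed-order rule of radius $0$ has ratio $O(L/\ln L)$ on $\mathcal I_p$.*

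### 4.1. Proof of Lemma 4.

For $1\le j\le m$, let type $j$ have weight $m^j$ and probability $m^{-2j}$. Higher types are heavier but earn less per probe. Put $T=m^{2m}$, $n=m(m+4)$ and $\delta=1/n$. Choose an integer $\kappa$ with $T(1-\delta)^\kappa\le\delta$.

The tree $H_j$ has a long centre $b$, joined to $m^{2j}$ short vertices by *main* edges of type $j$. It also has pendant edges, called *baits*:

- at each of these short vertices, $T\kappa$ baits of every type $l>j$;
- at $b$, $T\kappa$ baits of every type $l<j$.

Probing the main edges shows that $OPT(H_j)\ge(1-\mathrm e^{-1})m^j$. Any strategy earns at most $m^{j-1}$ from baits at $b$. It earns at most $m^{2j}m^{-j-1}=m^{j-1}$ in expectation from the other baits.

Apply Lemma 2 with $R=r+1$, $\Delta=\max(T\kappa,64n^6)$ and any $\epsilon$. List the edges by increasing type. We will find $j$ such that every main edge of $G(H_j)$ is probed in its isolated run with probability at most $2/m$. Each isolated run then earns at most $4m^{j-1}$ in expectation. Lemma 3 gives ratio at least $(1-\mathrm e^{-1})m/4\ge m/7$.

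*Thresholds.* Condition on the shared seed. Call an edge *standard* if its $r$-view is that of the core edges of its type. A core vertex $z$ has $D\ge\Delta$ standard edges of type $l$. Indeed, its $R$-view is also the view of a centre in $G(H)$, where $H$ is a star with $\Delta$ edges of each type. Any two of these $D$ edges lead to isomorphic branches of the $R$-view of $z$, and swapping these branches is an automorphism. Their scores are therefore exchangeable.

Let $Q_z(l)$ be the $\lceil\delta D\rceil$-th largest of these scores. A given one of the edges scores above $Q_z(l)$ with probability at most $\delta$. Any $\kappa$ given ones all score below $Q_z(l)$ with probability at most $(1-\delta)^\kappa$. So among $T\kappa$ given ones, at least $T$ reach $Q_z(l)$, except with probability at most $\delta$.

Consider a main edge $e=ab$ of $G(H_j)$, and put $X_l=Q_a(l)$ and $Y_l=Q_b(l)$. Outside an event of probability $(m+1)\delta$, we have $\pi_e\le\min(X_j,Y_j)$, and each of the $m-1$ groups of baits at $a$ and $b$ has $T$ members that reach their threshold. If $T$ baits at one end of $e$ precede $e$, that end is closed before the turn of $e$ in the isolated run. So outside the exceptional event, $e$ is probed only if
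$$\mathcal E_j:\qquad Y_j\ge\max_{l>j}X_l\quad\text{and}\quad X_j>\max_{l<j}Y_l .$$
Here an empty maximum is $-\infty$, and the strict inequality comes from the listing order.

As conditions on $(X,Y)$, the $\mathcal E_j$ are mutually exclusive. For $j<l$, the condition $\mathcal E_j$ requires $Y_j\ge X_l$, while $\mathcal E_l$ requires $X_l>Y_j$. By Lemma 2, the marginal laws of $X$ and $Y$ do not depend on $j$ or $e$. Let $\sigma_j$ be the probability of $\mathcal E_j$ when $X$ and $Y$ are drawn independently from these laws. Then $\sum_j\sigma_j\le1$.

*Near independence.* We use the following fact, proved in Section 4.3.

**Lemma 6.** *Given the seed, any event determined by $X$ and any event determined by $Y$ have covariance at most $2/\sqrt\Delta$ in absolute value.*

Each of the two conditions in $\mathcal E_j$ compares a function $U$ of $X$ with a function $V$ of $Y$. Cut the extended real line at the $i/n$-quantiles of $U$, for $0<i<n$. This gives at most $2n$ cells: the cut points, and intervals that each contain $U$ with probability at most $\delta$. Relax the comparison by also accepting it when $U$ and $V$ lie in the same interval cell.

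Under independence, relaxing both comparisons adds probability at most $2\delta$. The relaxed event depends only on cells, so it is a disjoint union of at most $4n^2$ events of the form $\{X\in\mathcal A,\ Y\in\mathcal B\}$. By Lemma 6,
$$\Pr(\mathcal E_j)\le\sigma_j+2\delta+8n^2/\sqrt\Delta\le\sigma_j+3\delta .$$
Hence $e$ is probed with probability at most $\sigma_j+(m+4)\delta=\sigma_j+1/m$. Finally, average over the seed and choose $j$ with $\mathbb E\sigma_j\le1/m$. ∎

### 4.2. Proof of Lemma 5.

Let $K=6L$. Write each edge as $e=uv$ with $t_u\le t_v$. Let $F_1$ contain the edges with $t_up_e\ge1$. Divide the others into
$$F_2:\ t_vp_e<\sqrt K,\qquad F_3:\ \sqrt K\le t_vp_e<K,\qquad F_4:\ t_vp_e\ge K .$$

**The rule.** The seed selects a uniform mode $i\in\{1,2,3,4\}$. In modes 3 and 4, each vertex independently becomes *left* or *right* with equal probability. An edge of $F_i$ is then *kept* if its less patient end is left and its other end is right. All scores not specified below are $0$.

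1. In mode 1, edges of $F_1$ have score $w_e$.
2. In mode 2, edges of $F_2$ have score $x_e$.
3. In mode 3, kept edges have score $x_e$.
4. In mode 4, each left vertex $u$ independently draws $\theta_u$ with $\ln\theta_u$ uniform on $[-L,L]$, and is independently *awake* with probability $1/2$. A kept edge whose left end $u$ is awake has score $\min(w_e,x_e/\theta_u)$.

Let $Z_i=\sum_{e\in F_i}y_ex_e$, and let $ALG_i$ be the expected weight in mode $i$. It suffices to prove $Z_i=O(L/\ln L)\,ALG_i$ for each $i$.

*Mode 1.* By (2), $\mathbb E\lambda_u\le2\mathbb Eg_u$. The inner sum in (3) is at most $1$. So $Z_1\le5\,ALG_1$.

*Mode 2.* Here $\mathbb E\lambda_u\le(\sqrt K+1)\mathbb Eg_u/t_u$, and the inner sum is at most $t_u$. So $Z_2\le(2\sqrt K+3)ALG_2$.

*Mode 3.* Condition on the sides. Left vertices obey the bounds of mode 2. At a right vertex, $\mathbb E\lambda_v\le(K+1)\mathbb Eg_v/t_v$, and the inner sum is at most $t_v/\sqrt K$. Each edge of $F_3$ is kept with probability $1/4$, so $Z_3\le4(2\sqrt K+3)ALG_3$.

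*Mode 4.* Condition on the sides, and let $ALG$ denote the conditional expected weight. Sums over vertices below include only those with a kept edge. By (2),
$$t_u\mathbb E[\theta_u\lambda_u]\le2\mathbb Eg_u\quad(u\text{ left}),\qquad \mathbb E\lambda_v\le2\mathbb Eg_v\quad(v\text{ right}). \tag{4}$$

Say that a right vertex $z$ *starves* if it is closed by $t_z$ failures. Put $\mu_z=\lambda_z$ in that case, and $\mu_z=0$ otherwise. For a left vertex $u$, let $\nu_u$ be the sum of $\mu_z$ over the right vertices $z$ for which $uz$ is probed.

If $\mu_z>0$, all $t_z$ probes at $z$ failed on kept edges. These edges have probability at least $q=\max(p,K/t_z)$. Moreover $\mu_z\le x_f/p$, where $f$ is the first edge probed at $z$. Conditioning just before that probe gives
$$t_z\mathbb E\mu_z\le t_z\,\mathrm e^{-qt_z}\,\mathbb Eg_z/p\le p^{-2}K\mathrm e^{-K}\,\mathbb Eg_z .$$
Left vertices with a kept edge have $t_u,\theta_u\le1/p$. Also $\sum_u\nu_u\le\sum_zt_z\mu_z$ and $p^{-4}K\mathrm e^{-K}=6L\mathrm e^{-2L}\le1$. Hence
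$$\sum_{u\text{ left}}t_u\mathbb E[\theta_u\nu_u]\le\sum_{z\text{ right}}\mathbb Eg_z\le2\,ALG. \tag{5}$$

For a kept edge $e=uv$ with $u$ left, define
$$\Phi_e=x_e\mathbf 1[e\text{ probed}]+\theta_u\lambda_u+\theta_u\nu_u+p_e\lambda_v .$$
By (1), (4) and (5), $\sum_{e\text{ kept}}y_e\mathbb E\Phi_e\le7\,ALG$. We claim that
$$\mathbb E\Phi_e\ge\frac{\ln L}{16L}\,x_e. \tag{6}$$
Averaging over the sides then gives $Z_4\le448(L/\ln L)ALG_4$, as required.

To prove (6), consider the *shadow run*, in which $u$ is not awake and all other randomness is unchanged. Let $\lambda'_v$ be the value of $\lambda_v$ in that run. It is independent of $\theta_u$ and of whether $u$ is awake.

If $\Pr(\lambda'_v\ge w_e/\sqrt L)\ge1/2$, then $\mathbb E[p_e\lambda_v]\ge x_e/(4\sqrt L)$, which implies (6).

Otherwise, with probability at least $\frac12\cdot\frac12\cdot\frac{\ln L}{4L}$, we have $\lambda'_v<w_e/\sqrt L$, the vertex $u$ is awake, and $\theta_u\in[p_e,p_e\sqrt L]$. On this event $\pi_e=x_e/\theta_u>\lambda'_v$. Consider the moment when the scan reaches $e$.

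- If $u$ is closed, then $\theta_u\lambda_u\ge x_e$.
- If some edge $uz$ has been probed and $z$ has starved, then $\theta_u\nu_u\ge x_e$.
- Otherwise all probes at $u$ have failed, and no neighbour involved in them has starved. By induction along the scan, the actual and shadow runs have made the same probes away from $u$ and closed the same vertices. Since $\lambda'_v<\pi_e$, the vertex $v$ is open, so $e$ is probed.

In each case $\Phi_e\ge x_e$. This proves (6). ∎

### 4.3. Proof of Lemma 6.

Let $f$ and $g$ be the indicators of the two events. They are functions of the independent labels in the $R$-view of $ab$, which is a tree. Take their Hoeffding decompositions $f=\sum_Sf_S$ and $g=\sum_Sg_S$, indexed by sets $S$ of labelled vertices and edges. By orthogonality,
$$\operatorname{Cov}(f,g)=\sum_{S\ne\emptyset}\mathbb E[f_Sg_S],\qquad \sum_S\|f_S\|_2^2\le1,\qquad\sum_S\|g_S\|_2^2\le1 .$$

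Regard the tree as a metric space, with each edge label placed at the midpoint of its edge. Every nonempty $S$ has a unique *centre*, the midpoint of a longest path between points of $S$.

The function $f$ depends only on the $R$-view of $a$, and is invariant under its automorphisms. These carry the branch at $a$ containing $b$ to at least $\Delta$ disjoint branches, where branches exclude $a$ itself. So the sets whose centre lies in that branch satisfy $\sum\|f_S\|_2^2\le1/\Delta$.

Every other nonempty set has its centre in the branch at $b$ containing $a$. By the same argument, these sets satisfy $\sum\|g_S\|_2^2\le1/\Delta$. Apply the Cauchy–Schwarz inequality to each of the two groups. ∎

## 5. The generalized vertex-wise variant

In this section all weights are $1$, and patience values and degrees refer to the current instance. As in [11], we reduce each patience to at most the degree. Let $m_u$ be the probability that at least one of the $\min(k,t_u)$ most probable available edges at $u$ is present. In each round, $GRD_k$ chooses a vertex $u$ maximizing $m_u$. It probes these edges until one succeeds or all have failed.

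**Proof of Theorem 3.** *Upper bound.* Suppose the first round on instance $I$ uses the edges $e_i=uv_i$, for $1\le i\le j$, in this order. Let $S$ be this set of edges, $q_i=p_{e_i}$ and $\gamma=m_u$. Let $J$ be the index of the successful edge, with $J=\infty$ if there is none. Put $a_i=\Pr(J\ge i)$, and let $I_J$ be the remaining instance. We prove
$$OPT(I)-\mathbb E\,OPT(I_J)\le\gamma\Big(1+\sum_{i=1}^ja_i\Big). \tag{7}$$
The round earns $\gamma$ in expectation and $a_i\le(1-p)^{i-1}$. So (7) gives the upper bound by induction on the number of edges.

By the choice of $u$ and $S$, every available edge has probability at most $\gamma$. Also, any $j$ probes at $u$, even if chosen adaptively, include a success with probability at most $\gamma$.

Fix a deterministic decision tree for $I$ that is optimal at every node. Suppose a node has value $V$, probes an edge of probability $q$, and has success and failure subtrees of values $V^+$ and $V^-$. Then $V=q(1+V^+)+(1-q)V^-$ and $V^-\le V$. Hence $V\le1+V^+$, as observed in [6, 1].

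We define a strategy for $I_J$ that walks down this tree. It *fakes* the following probes, replacing each by an independent coin of the same bias.

- *Account of $u$.* If $J<\infty$, it fakes all probes at $u$. If $J=\infty$, it fakes the probes in $S$, and the other probes at $u$ after the first $t_u-j$ of them. In the latter case at most $j$ probes are faked on this account.
- *Account of $v_l$.* Count only probes at $v_l$ on edges other than $e_l$. If $J=l$, it fakes all of them. If $J>l$, it fakes the $t_{v_l}$-th, which we call the *last* probe.

A successful fake charges $1$ to its account. There is one exception. If the first edge of $S$ met by the walk is $e_J$, the walk *jumps* to the success subtree and charges $1$ to $u$.

This strategy is feasible for $I_J$. Since $V\le1+V^+$, the left side of (7) is at most the expected total charge. Call the part of the walk before it meets $S$ the *first stage*. It is independent of $J$. Let $O_i$ be the event that it ends by meeting $e_i$.

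*The charge to $v_l$.* Condition on $J\ge l$, and distinguish which of the following happens first.

- The first stage has a success at $v_l$ before the last probe. The expected charge is $q_l\le\gamma$.
- The first stage is about to make the last probe at $v_l$. The expected charge is at most $\gamma$.
- The walk ends, or $O_l$ occurs. The charge is $0$. Indeed, on $O_l$ either the walk jumps, or $e_l$ uses a unit of patience and no last probe occurs.
- $O_i$ occurs with $i\ne l$. Put $\beta=\Pr(J=i\mid J\ge l)$, so that $q_l+\beta\le\gamma$. The remaining walk has the same law for all $J\ne i$. Let $h$ be the probability under this law that it makes the last probe. The expected charge is at most
$$q_l(1-h)+(1-\beta)h\gamma+\beta\gamma\le\max(q_l+\beta,\gamma)=\gamma .$$

The first two cases exclude $O_l$. Thus the unconditional expected charge to $v_l$ is at most $a_l\gamma(1-\Pr(O_l))$.

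*The charge to $u$.* Again distinguish which of the following happens first. If none does, the charge is $0$.

- The first stage has a success among its first $t_u-j$ probes at $u$. The expected charge is $\Pr(J<\infty)=\gamma$.
- The first stage is about to make probe number $t_u-j+1$ at $u$. At most $j$ probes remain at $u$, so fakes cost at most $\gamma$ in expectation. If $O_i$ occurs later, the jump adds $a_iq_i\le a_i\gamma$ in expectation.
- $O_i$ occurs. If $J<\infty$, the charge is at most $1$. If $J=\infty$, its expectation is at most $\gamma$. The total is at most $\gamma+(1-\gamma)\gamma\le\gamma+a_i\gamma$.

Thus the expected charge to $u$ is at most $\gamma+\gamma\sum_ia_i\Pr(O_i)$. Adding all the accounts gives (7).

*Lower bound.* Let $k$ be finite, $\gamma=1-(1-p)^k$ and $s=\gamma/p$. Take $n$ centres of patience $k$ and a pool of $\lceil sn\rceil$ vertices of patience $1$. Join each centre to the whole pool and to $k$ private leaves, by edges of probability $p$. Give each pool vertex a pendant edge of probability $\gamma\ge p$. All leaves have patience $1$. Probing only pendant edges shows that $OPT\ge\gamma n(1+s)$.

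Every untouched centre has $m_u=\gamma$, and no vertex has a larger value. So $GRD_k$ may process the centres first and prefer pool edges. Each such round closes its centre. The numbers of probes in these rounds are independent, are at most $k$, and have mean $s$. Hence only $O(k\sqrt n)$ pool vertices remain open in expectation, and $ALG\le\gamma n+O(k\sqrt n)$. Letting $n\to\infty$ gives ratio at least $1+s$.

On these instances $GRD_\infty$ coincides with $GRD_k$. Letting $k\to\infty$ settles the remaining case. The last assertion of the theorem follows by letting $p\to0$. ∎

## 6. Remarks

We conclude with some comments on the scope of the lower bounds and two open questions.

- Allowing a fixed-order rule to discard edges does not help it. It would earn at least as much by scanning those edges last.
- Theorems 1 and 2 do not cover rules that recompute neighbourhoods in the remaining graph. The heuristics $GRD_k$ are of this kind, but their weighted ratio is at least $1/p$. To see this, take a star whose centre has patience $T$, with $T$ edges of type $(1,1)$ and $T$ edges of type $((1-\eta)/p,\,p)$. Then let $T\to\infty$ and $\eta\to0$. Does some rule that recomputes neighbourhoods of bounded radius have a constant ratio?
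- The degrees in Lemma 2 grow with $r$. What is the best ratio when the maximum degree is bounded as well?
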